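# On the Limits of Markov Weight Matrices under Free Energy Models with Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou (2010) compared weight matrix (WM) and free energy (FE) predictions of binding sites, and proposed adding within-motif dependence to the former and interactions to the latter. We determine the worst case of this extended comparison for motifs of width $w$ with nearest-neighbor interactions, unrestricted energies and a uniform background. A first order Markov WM has the correct form of discriminant function. Even so, with unlimited data its F-score can be exponentially small in $w$ at every threshold while the FE prediction is almost perfect. For a WM of order $k$ with an optimal threshold, the worst F-score over low-noise models is $k^{-(1+o(1))w/k}$ as $k\to\infty$ and $w/k\to\infty$. In Kullback–Leibler divergence, a loss of order $w/k$ remains for all Bayesian networks with at most $k$ parents per position, once $w$ exceeds a constant multiple of $k\log 2k$. Large energies are necessary: with coefficients bounded by $B$, the divergence is $O(B+\log w)$.

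## 1. Introduction

A transcription factor recognizes a family of short DNA words, called its binding sites. Motif detection is the task of learning from labeled examples which words of width $w$ are bound.

Two approaches are common. The weight matrix (WM) approach fits a distribution to the observed sites and scores a word by its likelihood ratio against the background. Dependence among positions can be included through Markov chains (Zhang and Marr, 1993; Siebert and Söding, 2016) or Bayesian networks (Barash et al., 2003). The free energy (FE) approach fits the probability of binding as a logistic function of an energy (Djordjevic et al., 2003). The energy may contain interactions between adjacent nucleotides (Zhao et al., 2012).

Because binding saturates, a WM is biased when the data follow the FE model. For additive energies, Zhou (2010) expressed the resulting asymptotic error rate as a sum over words. He found it to be 14% to 56% above the ideal rate in models fitted to five proteins. Ruan and Stormo (2017) showed numerically that saturation can also change the ranking of sites. On the other hand, a generative classifier with poor probability estimates may still classify well (Domingos and Pazzani, 1997), and practitioners usually tune the threshold.

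Zhou (2010, Section 7) named dependence in the WM model and interactions in the FE model as the next step for the theory. This raises several questions. Does the loss stay moderate if the WM includes exactly the dependence that appears in the energy? If not, can it be repaired by a better threshold, a higher Markov order, or a dependence structure selected from the data?

In this article we study these questions for nearest-neighbor interactions and a uniform background. We construct models, with large energies, in which a Markov WM fails at every threshold. We also prove a matching bound for all low-noise models. The worst-case loss at order $k$, on a logarithmic scale, is asymptotic to $(w/k)\log k$ when $k$ and $w/k$ grow.

The closest theoretical work known to us is that of Sharan et al. (2018). They bound the average logarithmic loss of an order $k$ Markov predictor by $I/k$, where $I$ is the mutual information between past and future. They also show that this is tight up to a constant for hidden Markov models. In our setting $I$ can be of order $\log w$, whereas the correct factor turns out to be $\log k$, with leading constant one. Our lower bound holds inside the FE family, and it applies to classification at all thresholds as well as to logarithmic loss.

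Section 2 defines the models and the measures of performance. Section 3 gives the bounds, and Section 4 works out an example of width 20. Section 5 discusses the scope of the results. The longer proofs are in the Appendices.

## 2. Models

Let $\mathcal I=\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$ and $\sigma(y)=1/(1+e^{-y})$. Throughout, the background is $\theta_0(x)=4^{-w}$ for $x\in\mathcal I^w$. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and Kullback–Leibler divergence, in natural units. The standard facts that we use about them are in Cover and Thomas (2006).

### 2.1. The free energy model with interactions

A word $X$ is drawn from $\theta_0$ and is bound ($Y=1$) with probability $p(X)=\sigma(h(X))$, where

$$
h(x)=\beta_0+\sum_{i=1}^{w}\beta_i(x_i)+\sum_{i=1}^{w-1}\gamma_i(x_i,x_{i+1}).\tag{1}
$$

All coefficients are finite. We call this a nearest-neighbor FE model (FEM). The case $\gamma_i\equiv0$ is the model of Zhou (2010, Section 2.2). With $q_1=P(Y=1)$, the distribution of binding sites is

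$$
\mu(x)=p(x)\theta_0(x)/q_1 .
$$

The FE procedure is logistic regression on the terms in (1). It is consistent for $h$, so its error rate converges to the ideal rate $R^*=\mathbb E_{\theta_0}\min(p,1-p)$.

### 2.2. The weight matrix of order $k$

For $k\ge1$, the WM procedure fits a position-specific Markov chain of order $k$ to the observed sites. As the sample grows, the maximum likelihood fit converges almost surely to

$$
\Theta_k(x)=\prod_{i=1}^w\mu(x_i\mid x_{i-k},\dots,x_{i-1}),
$$

where indices below 1 are omitted. The predicted sites form a set $\mathcal A_\tau=\{x:\Theta_k(x)\ge\tau\}$. We allow every $\tau$, which covers every choice of the constant term in the discriminant function.

Note that $\log\Theta_1$ has the form (1). For $k=1$ the two procedures therefore use the same kind of discriminant function, and differ only in how they estimate it.

### 2.3. Measures of performance

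The F-score of a set $\mathcal A$ of predicted sites is the harmonic mean of its precision and sensitivity:

$$
F(\mathcal A)=\frac{2q_1\mu(\mathcal A)}{q_1+\theta_0(\mathcal A)},\qquad F_k=\max_\tau F(\mathcal A_\tau).
$$

The error rate of $\mathcal A$ is

$$
R(\mathcal A)=\{q_1+\theta_0(\mathcal A)\}\{1-F(\mathcal A)\}\ge q_1\{1-F(\mathcal A)\}.\tag{2}
$$

Thus when $F_k$ is small, no threshold does appreciably better than predicting that nothing is bound.

We also use the divergence

$$
D_k=\mathrm{KL}(\mu\|\Theta_k)=\sum_{i=1}^w H(X_i\mid X_{i-k},\dots,X_{i-1})-H(X),\qquad X\sim\mu.\tag{3}
$$

It is the minimum of $\mathrm{KL}(\mu\|Q)$ over Markov chains $Q$ of order $k$. It is also the amount by which $\log(q_1\Theta_k/\theta_0)$ underestimates $\log p$, on average over binding sites.

Finally, the noise of a model is $\eta=-\mathbb E_\mu\log p(X)$. We call a model *low-noise* if $\eta\le1$. Since $\min(p,1-p)\le2p(1-p)\le-2p\log p$, we have $R^*\le2\eta q_1$. By (2), the ideal prediction has F-score at least $1-2\eta$.

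## 3. Theoretical results

### 3.1. An upper bound on the loss

Let $X\sim\mu$, and let $S$ be a segment of $\ell\le k+1$ consecutive positions. The terms of (1) that involve $S$ sum to a function $e_z(x_S)$, where $z$ denotes the letters adjacent to $S$. There are at most 16 values of $z$.

For each $z$, list the words $u\in\mathcal I^\ell$ in nonincreasing order of $e_z$, and let $r_z(u)$ be the rank of $u$. As $\sigma$ is increasing, $\mu(u\mid x_{S^c})$ is nonincreasing along this list. Hence

$$
\mu(u\mid x_{S^c})\le 1/r_z(u).
$$

This rank bound is a familiar device in universal coding (Wyner, 1972; Elias, 1975). Define a distribution $U(u)=\kappa^{-1}\sum_z1/r_z(u)$. Its normalizing constant satisfies $\kappa\le16(1+\ell\log4)\le32(k+1)$, and therefore

$$
I(X_S;X_{S^c})\le\mathbb E_\mu\log\frac{\mu(X_S\mid X_{S^c})}{U(X_S)}\le\log\{32(k+1)\}.\tag{4}
$$

Now cut the motif into $\lceil w/(k+1)\rceil$ consecutive segments $S_1,S_2,\dots$ of length at most $k+1$. Conditioning reduces entropy, so (3) gives

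$$
D_k\le\sum_bH(X_{S_b})-H(X)=\sum_{b\ge2}I(X_{S_b};X_{S_1},\dots,X_{S_{b-1}}).
$$

Each term on the right is bounded by (4).

To pass to prediction, put $\xi=\log\{\theta_0/(q_1\Theta_k)\}$ and $a=D_k+\eta+2$. Then $\mathbb E_\mu\xi=a-2$, and $\mathbb E_\mu e^{-\xi}=\sum_xp(x)\Theta_k(x)\le1$. Since $\max(-\xi,0)\le e^{-\xi}$, it follows that $\mathbb E_\mu\max(\xi,0)\le a-1$.

The set $\mathcal A=\{\xi\le a\}$ is one of the sets $\mathcal A_\tau$. Markov's inequality gives $\mu(\mathcal A)\ge1/a$. On $\mathcal A$ we have $\theta_0\le q_1e^a\Theta_k$, so $\theta_0(\mathcal A)\le q_1e^a$. Thus $F(\mathcal A)\ge2/\{a(1+e^a)\}$, and we have proved the following.

**Theorem 1.** *For every nearest-neighbor FEM and every $k\ge1$,*

$$
D_k\le\left(\left\lceil\frac w{k+1}\right\rceil-1\right)\log\{32(k+1)\},
\qquad
F_k\ge\frac{e^{-(D_k+\eta+2)}}{D_k+\eta+2}.
$$

### 3.2. A model on which every threshold fails

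Fix integers $K,m\ge1$, an even integer $M\ge4$, and a width $w\ge m(K+2M)$. Divide the positions into $m$ *short blocks* of length $M$, each followed by a *spacer* of length $K$, and a final *long block* holding the remaining positions.

Read $\mathtt C$ and $\mathtt G$ as the digits 0 and 1, and $\mathtt A$ as a blank. Call a word *legal* if it satisfies three conditions.

1. Every spacer is blank.
2. Short block $b$ holds the usual binary numeral of an integer $u_b\in[0,2^M)$, followed by blanks. We denote its number of digits by $\ell_b=\ell(u_b)$, with $\ell(0)=1$.
3. For some $j\in\{1,\dots,M\}$, the long block holds an arbitrary string of $m(M-j)$ digits, followed by blanks.

The intended set of binding sites is

$$
\Omega=\{x\text{ legal}:\ \ell_b\le j\text{ for all }b\}.
$$

The condition $\ell_b\le j$ means $u_b<2^j$. Each $j$ therefore contributes $2^{mj}2^{m(M-j)}$ words, and $|\Omega|=M2^{mM}$.

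We first realize $\Omega$ by an energy. A word is legal exactly when it avoids all of the following:

- a $\mathtt T$ anywhere, or a digit in a spacer;
- a blank followed by a digit within a block;
- at the start of a short block, a blank, or a 0 followed by a digit;
- in the long block, a digit after its $m(M-1)$th position, or a digit followed by a blank when the digit's position in the block is not a multiple of $m$.

Each item concerns one letter or two adjacent letters, so the number $v(x)$ of violations has the form (1).

On legal words, any function $f$ of the number of digits in a block is additive, because it equals

$$
f(0)+\sum_i\{f(i)-f(i-1)\}\,\mathbf 1(\text{letter }i\text{ of the block is a digit}).
$$

Hence there is an integer-valued additive function $E_0$ that agrees on legal words with

$$
\sum_{b=1}^m(m+1)^{\ell_b}-m(m+1)^j .
$$

This expression is at most 0 if every $\ell_b\le j$, and at least 1 otherwise. Adding a large integer multiple of $v$ to $E_0$ gives a function $E$ of the form (1), with $E\le0$ on $\Omega$ and $E\ge1$ elsewhere. We take

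$$
h(x)=\lambda\{1/2-E(x)\}.\tag{5}
$$

As $\lambda\to\infty$, $p$ tends to the indicator of $\Omega$. Consequently $\eta\to0$, and $\mu$ tends to the uniform distribution $\mu_\infty$ on $\Omega$.

Next we compute the WM. Under $\mu_\infty$ the index $j$ is uniform, and given $j$ the $u_b$ are independent and uniform on $[0,2^j)$. The marginal distribution of a short block is thus

$$
\pi(u)=\frac1M\sum_{j=\ell(u)}^M2^{-j}=\frac{2^{1-\ell(u)}-2^{-M}}M .
$$

A legal long block has marginal probability $2^{-m(M-j)}/M$.

Each of these marginals is a first order Markov chain. After a blank, the rest of the block is blank. After a digit in position two or later, the legal continuations do not depend on the earlier letters, and the probability of the block depends only on its number of digits.

For $k\le K$, a window of $k+1$ positions meets at most one block. Every such window of a legal word therefore has positive probability under $\mu_\infty$, and the conditional probabilities defining $\Theta_k$ converge to those of the block marginals. So for $1\le k\le K$ and every legal $x$,

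$$
\Theta_k(x)\longrightarrow\Theta_\infty(x):=\frac{2^{-m(M-j)}}M\prod_{b=1}^m\pi(u_b)\qquad(\lambda\to\infty).\tag{6}
$$

The chain forgets $j$ at each spacer and pays about $\log M$ to learn it again. Appendix A shows that no threshold can compensate for this, which gives our main result.

**Theorem 2.** *Let $K,m\ge1$, let $M\ge4$ be even, and let $w\ge m(K+2M)$. For every $\epsilon>0$ there is a nearest-neighbor FEM with $\eta<\epsilon$ such that, for all $1\le k\le K$,*

$$
D_k\ge m\log\frac M4,\qquad F_k\le3M\left(\frac{32\log_2M}M\right)^m.
$$

For instance, $K=1$ and $M=1024$ give $F_1\le3072\,(5/16)^{\lfloor w/2049\rfloor}$. By (2), the WM error rate at the best threshold is then $(1-o(1))q_1$ as $w\to\infty$. The limiting FE error rate is at most $2\epsilon q_1$.

The two theorems match. Let $\mathcal D(w,k)$ be the supremum of $D_k$ over all nearest-neighbor FEMs of width $w$. Let $\mathcal L(w,k)$ be the supremum of $\log(1/F_k)$ over the low-noise ones.

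**Corollary 3.** *As $k\to\infty$ and $w/k\to\infty$,*

$$
\mathcal D(w,k)\sim\mathcal L(w,k)\sim\frac wk\log k .
$$

*Moreover, there are absolute constants $c_1,c_2>0$ such that both quantities lie between $c_1(w/k)\log2k$ and $c_2(w/k)\log2k$ whenever $k\ge1$ and $w\ge c_2k$.*

*Proof.* Theorem 1 gives $\mathcal D\le(w/k)\log(64k)$ and $\mathcal L\le\mathcal D+3+\log(\mathcal D+3)$. These imply all the upper bounds.

For the lower bounds, apply Theorem 2 with $K=k$ and $m=\lfloor w/(k+2M)\rfloor$. The choice $M=2\lfloor k/\log k\rfloor$ gives $m\sim w/k$ and $\log M\sim\log k$, which proves the first claim. For the second, take $M=\max(2k,2^{20})$. Then $32\log_2M\le\sqrt M$, so both $D_k$ and $\log(1/F_k)$ are at least $(m/4)\log M$ once $m\ge8$. ∎

In particular, the F-score can stay bounded away from zero on all low-noise models only if the Markov order is at least a constant fraction of $w$.

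### 3.3. Selection of the dependence structure

The spacers above exploit the fact that a Markov chain looks only at nearby positions. A Bayesian network $Q(x)=\prod_iQ(x_i\mid x_{S_i})$ may take its parent sets $S_i$ anywhere, provided the resulting graph is acyclic. A different construction shows that this freedom reduces the worst-case divergence by at most a logarithmic factor.

**Theorem 4.** *Let $k\ge1$ and $L\ge10$ be integers with $2^L\ge64k$, and let $w\ge128kL$. There is a nearest-neighbor FEM, with all coefficients at most $320kL$ in absolute value, such that*

$$
\mathrm{KL}(\mu\|Q)\ge\frac L{3072}-\log3
$$

*for every Bayesian network $Q$ on the $w$ positions with at most $k$ parents per position.*

The proof is in Appendix B. With $L=\lfloor w/(128k)\rfloor$, the bound is of order $w/k$ as soon as $w$ exceeds a sufficiently large constant multiple of $k\log2k$. The network may be chosen with full knowledge of $\mu$, so the bound covers every method of selecting its structure.

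### 3.4. Bounded energies

Both constructions use coefficients that grow with $w$. The next result, proved in Appendix C, shows that this is unavoidable.

**Proposition 5.** *If all values of the $\beta_i$ and $\gamma_i$ $(i\ge1)$ lie in $[-B,B]$, then for every $\beta_0$ and every $k\ge1$,*

$$
D_k\le10B+\log(4w).
$$

Combine this with Theorem 4 for $k=1$ and $L=\lfloor B/320\rfloor$. The worst value of $D_1$ under the bound $B$ is then of exact order $B$, whenever $B$ lies between a large constant multiple of $\log w$ and $w$.

## 4. Numerical study

The constants in Theorem 2 require long motifs, but a small variant shows a large effect at $w=20$. Take five variable positions, each followed by one blank, and then a long block of length 10.

The long block holds 10, 5 or 0 digits, and we set $c=1,2$ or $4$ accordingly. A legal word is a binding site if all five variable letters are among the first $c$ letters of $(\mathtt A,\mathtt C,\mathtt G,\mathtt T)$. This set is realized as in Section 3.2, with $j=\log_2c$ and with the four letters given levels $\ell=0,1,2,2$. There are $3\times1024=3072$ sites.

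As $\lambda\to\infty$, the variable letters have frequencies $(7,3,1,1)/12$. On legal words $\Theta_1$ becomes proportional to the score $(c/4)^57^a3^b$, where $a$ and $b$ count the $\mathtt A$'s and $\mathtt C$'s among the variable letters. On illegal words it tends to zero.

The three highest scores of unbound words are $2401/32$, $1029/32$ and $441/32$. They are attained by 320, 1280 and 1920 words, respectively. A threshold that admits all three classes makes more than 3072 errors. The best threshold therefore lies just above one of these scores (Table 1).

**Table 1.** Exact error counts of the first order WM for $w=20$.

| Threshold just above | Sites found ($c=4,2,1$) | Sites missed | False positives | Errors |
|---|---|---|---|---|
| 2401/32 | 352 + 512 + 0 | 2208 | 0 | 2208 |
| 1029/32 | 552 + 832 + 0 | 1688 | 320 | 2008 |
| 441/32 | 752 + 992 + 1024 | 304 | 1600 | 1904 |

At the best threshold, the ratio of the WM error rate to $q_1$ tends to $1904/3072\approx0.62$. The ratio $R^*/q_1$ tends to zero.

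## 5. Discussion

Zhou (2010) recommended the FE approach when enough binding sites have been observed. With interactions, the worst-case advantage of that approach is as large as it could be: the FE prediction can be almost perfect where a WM of the matching order is almost useless. A higher order removes this possibility only at the rate given by Corollary 3.

The mechanism is that saturation lets several classes of sites coexist with equal total weight, while no short window can identify the class. This resembles the nonequivalence of ensembles in statistical mechanics (Ellis et al., 2000), an analogy that guided our constructions.

These are worst-case results, and we do not claim that real transcription factors resemble the examples. For low-noise models with a fixed bound on the energies, Proposition 5 and Theorem 1 exclude an exponential loss.

Two questions remain open. We have found the order of the exponent for fixed $k$, but not its constant. Also, Theorem 4 concerns divergence only, and we do not know whether a Bayesian network with an optimally chosen structure can fail at every threshold.

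## Appendices

### Appendix A: Proof of Theorem 2

Use the model (5) and fix $k\le K$. For legal $x$ let $s(x)=\sum_b(j-\ell_b)$. By (6),

$$
\log_2\{M^m|\Omega|\Theta_\infty(x)\}=s(x)+\sum_{b=1}^m\log_2(2-2^{\ell_b-M}).\tag{7}
$$

Each term of the last sum lies in $[0,1)$, and is positive if $\ell_b<M$.

Put $\phi=\log_2(M^m|\Omega|\Theta_k)$. There are finitely many words, so for all large $\lambda$ and all legal $x$,

$$
\phi(x)<s(x)+m,\qquad\text{and}\qquad\phi(x)>s(x)\ \text{ if }\max_b\ell_b\le M/2.\tag{8}
$$

Under $\mu_\infty$ and given $j$, the variables $j-\ell_b$ are independent, and $P(j-\ell_b\ge d)\le2^{-d}$ for integers $d\ge0$. They are thus dominated by geometric variables $\Gamma$ with $P(\Gamma=d)=2^{-d-1}$. These satisfy

$$
\mathbb E\Gamma=1,\qquad\mathbb E\,2^{(1-\alpha)\Gamma}=\frac1{2(1-2^{-\alpha})}\le\frac1\alpha\quad(0<\alpha\le1).\tag{9}
$$

*Divergence.* By (3), $D_k$ is continuous in $\mu$. By (7) and (9), its limit as $\lambda\to\infty$ is

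$$
-\mathbb E_{\mu_\infty}\log(|\Omega|\Theta_\infty)>m\log M-(\mathbb E_{\mu_\infty}s+m)\log2\ge m\log(M/4).
$$

*Sensitivity.* Consider a set of predicted sites $\mathcal A=\{\phi\ge t\}$, and let $\alpha=1/\log_2M$. By (8), (9) and Markov's inequality,

$$
\mu_\infty(\mathcal A)\le\mu_\infty(s\ge t-m)\le(2\log_2M)^m\,2^{-(1-\alpha)t}.\tag{10}
$$

*Number of predicted sites.* Suppose $0\le t\le t^*:=m\log_2M$. Since $M\ge4$, we have $t\le mM/2$. For each $(\ell_1,\dots,\ell_m)\in\{1,\dots,M/2\}^m$, set

$$
j=\Big\lceil\Big(t+\sum_b\ell_b\Big)\Big/m\Big\rceil .
$$

Then $1\le j\le M$ and $t\le s<t+m$. By (8), every legal word with these lengths belongs to $\mathcal A$. The number of such words is at least

$$
2^{m(M-j)}\prod_b2^{\ell_b-1}=2^{mM-s-m}\ge2^{mM-t-2m}.
$$

Summing over the $(M/2)^m$ choices of lengths gives

$$
\frac{|\mathcal A|}{|\Omega|}\ge\frac1M\left(\frac M8\right)^m2^{-t}.\tag{11}
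$$

*F-score.* Let $F_\infty(\mathcal A)=2\mu_\infty(\mathcal A)/(1+|\mathcal A|/|\Omega|)$. There are three cases.

- If $0\le t\le t^*$, then $2^{\alpha t}\le2^m$. By (10) and (11), $F_\infty(\mathcal A)\le2M(32\log_2M/M)^m$.
- If $t>t^*$, then (10) gives $F_\infty(\mathcal A)\le2\mu_\infty(\mathcal A)\le2(4\log_2M/M)^m$.
- If $t<0$, then $\mathcal A\supseteq\{\phi\ge0\}$, and (11) gives $F_\infty(\mathcal A)\le2M(8/M)^m$.

The first bound is the largest of the three. As $\lambda\to\infty$, $F$ converges to $F_\infty$ uniformly over the finitely many subsets of $\mathcal I^w$. Any sufficiently large $\lambda$ therefore gives all the assertions, simultaneously for $k\le K$. ∎

The bound on the F-score used the WM only through the strict inequalities (8). Almost surely, it therefore also holds for the estimated WM at all sufficiently large sample sizes.

### Appendix B: Proof of Theorem 4

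Put $m=64k$, $r=mL$ and $\delta=1/(8\sqrt m)$. Then

$$
\delta\le1/64,\qquad\delta r\ge10,\qquad\delta^2r=L/64 .
$$

*The model.* For $i\le r$ let $V_i=\mathbf 1(x_i\in\{\mathtt G,\mathtt T\})$, and let $W=\sum_{i\le r}V_i$. Divide the next $r$ positions into $m$ blocks of length $L$. A block is *off* if it consists of $\mathtt A$'s, and *on* if it lies in $\{\mathtt C,\mathtt G\}^L$. Any remaining positions do not enter $h$.

Let $N$ count the blocks that begin with $\mathtt C$ or $\mathtt G$. Let $v$ count the $\mathtt T$'s in the blocks, together with the adjacent pairs within a block that contain exactly one $\mathtt A$. Thus $v=0$ exactly when every block is on or off. For $-r\le t\le r/2$, define

$$
h=3r-W-(3r-t)N-5rv .
$$

This has the form (1), with coefficients bounded by $5r=320kL$.

Set $Z=N$ if $v=0$ and $N\le1$, and set $Z=2$ otherwise. On $\{Z=2\}$ we have $h\le-2r$. Writing $a_z=4^rP(Y=1,Z=z)$, we obtain

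$$
1-e^{-2r}\le a_0\le1,\qquad a_1=m2^L\,\mathbb E_{\theta_0}\sigma(t-W),\qquad a_2\le4^re^{-2r}\le a_0 .
$$

At $t=-r$ we have $a_1\le4^Le^{-r}<a_0$. At $t=\lfloor r/2-\delta r\rfloor$, the divergence of Bernoulli$(t/r)$ from a fair bit is at most $4(2\delta)^2$. The standard lower bound on the probability of a type then gives $\theta_0(W=t)\ge e^{-L/4}/(r+1)$, so

$$
a_1\ge2^Le^{-L/4}/(4L)>1.
$$

By continuity we may fix $t\le r/2-\delta r$ with $a_1=a_0$. Then $\mu(Z=0)=\mu(Z=1)\ge1/3$. Write $\mu_z=\mu(\cdot\mid Z=z)$.

*Reduction to one position.* Let $X\sim\mu$, and let $Q$ have parent sets $S_i$. The chain rule in a topological order gives $H(X)\le\log3+\sum_iH(X_i\mid X_{S_i},Z)$. Hence

$$
\mathrm{KL}(\mu\|Q)\ge\sum_iH(X_i\mid X_{S_i})-H(X)\ge\sum_{i\le r}I(V_i;Z\mid X_{S_i})-\log3.\tag{12}
$$

Fix $i\le r$ and a set $S$ of at most $k$ other positions, of which $s$ lie among the first $r$. It suffices to prove $I(V_i;Z\mid X_S)\ge\delta^2/48$.

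*The parents say little about $Z$.* Under $\mu_0$ all blocks are off, and the other letters are within $e^{-2r}$ of uniform in total variation. Under $\mu_1$ exactly one block is on, and its index is uniform and independent of the letters outside the blocks. This block meets $S$ with probability at most $k/m=1/64$.

Under $\mu_1$, the first $r$ letters are exchangeable. Their density relative to the uniform distribution is at most $m2^L/a_0\le e^{2L}$, so their divergence from it is at most $2L$. Divergence from a product measure is superadditive over disjoint sets of positions, and there are $r/k=64L$ disjoint sets of size $k$. Any $s\le k$ of these letters therefore have divergence at most $1/32$. By Pinsker's inequality, they are within $1/8$ of uniform in total variation.

It follows that the laws of $X_S$ under $\mu_0$ and $\mu_1$ are within $9/64+e^{-2r}$ of each other. Let $\mathcal G$ be the set of $x_S$ for which at least $s/2$ of the $s$ observed bits $V$ equal 1. Since $\mu_0(\mathcal G)\ge1/2-e^{-2r}$,

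$$
\sum_{x_S\in\mathcal G}\min\{\mu_0(x_S),\mu_1(x_S)\}\ge1/4.\tag{13}
$$

*The bit $V_i$ still depends on $Z$.* Fix $x_S\in\mathcal G$ of positive probability under both $\mu_0$ and $\mu_1$, and let $b_z=\mu_z(V_i=1\mid x_S)$. Then $b_0\ge1/2-e^{-2r}\ge1/2-0.1\delta$.

Under $\mu_1(\cdot\mid x_S)$, let $W'$ be the sum of the other $r'=r-s\ge r/2$ bits. The probability that $W'=y$ is proportional to $\binom{r'}y\sigma(t'-y)$, where

$$
t'\le t-s/2\le y_0:=r'/2-\delta r .
$$

For an integer $y\ge y_0$, the ratio of the probabilities at $y+1$ and $y$ is

$$
\frac{r'-y}{y+1}\cdot\frac{1+e^{y-t'}}{1+e^{y+1-t'}}\le\frac{17}{15}\cdot\frac2{1+e}<\frac23 .
$$

Comparison with a geometric distribution gives $\mathbb EW'\le\lceil y_0\rceil+2\le y_0+3$. By exchangeability, $b_1=\mathbb EW'/r'\le1/2-0.7\delta$. Thus $b_0-b_1\ge\delta/2$.

Let $\bar b=\mu(V_i=1\mid x_S)$. We apply Pinsker's inequality, then the bound $2(b_0-\bar b)^2+2(b_1-\bar b)^2\ge(b_0-b_1)^2$, and then (13):

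$$
I(V_i;Z\mid X_S)\ge\sum_{x_S\in\mathcal G}\frac13\min\{\mu_0(x_S),\mu_1(x_S)\}\,\frac{\delta^2}4\ge\frac{\delta^2}{48}.
$$

Since $r\delta^2/48=L/3072$, the theorem follows from (12). ∎

### Appendix C: Proof of Proposition 5

For $0\le\lambda\le1$, the distribution $P_\lambda\propto e^{\lambda h}$ is a first order Markov chain. Put $g(y)=\sigma(y)e^{-\lambda y}$, so that $e^{-|y|}/2\le g(y)\le1$. Since $\mu=P_\lambda\,g(h)/\mathbb E_\lambda g(h)$,

$$
D_k\le\mathrm{KL}(\mu\|P_\lambda)\le-\log\mathbb E_\lambda g(h).\tag{14}
$$

If $P_0(h\ge0)\ge1/2$, take $\lambda=0$. If $P_1(h<0)\ge1/2$, take $\lambda=1$. In either case $\mathbb E_\lambda g(h)\ge1/4$, and the claim follows. Otherwise, by continuity, we can choose $\lambda$ with $P_\lambda(h\ge0)=1/2$.

We now exchange suffixes of two samples, as Keller and Klein (2019) do for sums of independent variables. Draw $X$ and $X'$ independently from $P_\lambda$, and define

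$$
X^{(i)}=(X_1,\dots,X_i,X'_{i+1},\dots,X'_w),\qquad0\le i\le w.
$$

With probability $1/2$, exactly one of $h(X)$ and $h(X')$ is nonnegative. Changing one letter changes $h$ by at most $6B$. On this event, therefore, $|h(X^{(i)})|\le6B$ for some $1\le i\le w$.

For fixed $i$, exchanging the two suffixes is a bijection on pairs of words, and it changes $h(X)+h(X')$ by at most $4B$. The law of $X^{(i)}$ is thus at most $e^{4B}P_\lambda$. A union bound gives

$$
1/2\le we^{4B}P_\lambda(|h|\le6B).
$$

Hence $\mathbb E_\lambda g(h)\ge e^{-10B}/(4w)$, and (14) completes the proof. ∎

## References

Barash, Y., Elidan, G., Friedman, N. and Kaplan, T. (2003). Modeling dependencies in protein-DNA binding sites. *Proc. RECOMB*, 28–37.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Djordjevic, M., Sengupta, A. M. and Shraiman, B. I. (2003). A biophysical approach to transcription factor binding site discovery. *Genome Res.* 13, 2381–2390.

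Domingos, P. and Pazzani, M. (1997). On the optimality of the simple Bayesian classifier under zero-one loss. *Mach. Learn.* 29, 103–130.

Elias, P. (1975). Universal codeword sets and representations of the integers. *IEEE Trans. Inform. Theory* 21, 194–203.

Ellis, R. S., Haven, K. and Turkington, B. (2000). Large deviation principles and complete equivalence and nonequivalence results for pure and mixed ensembles. *J. Stat. Phys.* 101, 999–1064.

Keller, N. and Klein, O. (2019). Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *Discrete Analysis*. arXiv:1710.07429.

Ruan, S. and Stormo, G. D. (2017). Inherent limitations of probabilistic models for protein-DNA binding specificity. *PLoS Comput. Biol.* 13, e1005638.

Sharan, V., Kakade, S., Liang, P. and Valiant, G. (2018). Prediction with a short memory. *Proc. STOC*. arXiv:1612.02526.

Siebert, M. and Söding, J. (2016). Bayesian Markov models consistently outperform PWMs at predicting motifs in nucleotide sequences. *Nucleic Acids Res.* 44, 6055–6069.

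Wyner, A. D. (1972). An upper bound on the entropy series. *Inform. Control* 20, 176–181.

Zhang, M. Q. and Marr, T. G. (1993). A weight array method for splicing signal analysis. *Comput. Appl. Biosci.* 9, 499–509.

Zhao, Y., Ruan, S., Pandey, M. and Stormo, G. D. (2012). Improved models for transcription factor binding site identification using nonindependent interactions. *Genetics* 191, 781–790.

Zhou, Q. (2010). On weight matrix and free energy models for sequence motif detection. *J. Comput. Biol.* arXiv:1001.0341.
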